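# Efficient inference in a perturbed gamma degradation process under minimal sampling conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of a gamma process and an independent Brownian motion is observed on $n$ independent items at arbitrary deterministic instants. Bordes, Paroissin and Salami proved that a moment estimator is asymptotically normal under three assumptions on the gaps between inspections. We show that the parameters can be estimated consistently if and only if the sum of the gaps and the sum of their reciprocals both diverge. Under this condition alone, we construct a likelihood estimator that is strongly consistent, asymptotically normal and efficient. When the Brownian part is present, we obtain the optimal rate of each parameter for every design. In particular, we settle the two sampling schemes that those authors left open.

## 1. Introduction and model

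Wiener and gamma processes are two standard models of degradation. The first allows the measured level to decrease, while the second describes irreversible wear. Bordes, Paroissin and Salami [1] combined them in the model
$$D_t=Y_t+\tau B_t,\qquad t\ge0 .$$
Here $Y$ is a gamma process such that $Y_t$ has shape $\alpha t$ and rate $\xi$, and $B$ is an independent standard Brownian motion. We write $v=\tau^2$ and $\theta=(\xi,\alpha,v)\in\Theta=(0,\infty)^2\times[0,\infty)$.

The $i$-th of $n$ independent items is inspected $N_i\ge1$ times, with gaps $\Delta t_{ij}>0$. Let $A_n=N_1+\dots+N_n$. The main theorem of [1] gives the asymptotic normality of a moment estimator under the following assumptions:

- (H₁) $\sum_n A_n^{-2}\sum_j1/\Delta t_{nj}<\infty$;
- (H₂) the gaps are bounded;
- (H₃) the averages of $\Delta t_{ij}^{-2}$, $\Delta t_{ij}^{-1}$ and $\Delta t_{ij}$ have finite limits.

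Efficiency is not addressed there, and two of the five designs discussed in that paper fall outside the theorem.

Likelihood theory is available for related models in particular sampling regimes. Bonamente and Zimmerman [2] give the score equations and the Fisher information for identically distributed gamma-normal data. Masuda [3, 4] proves that maximum likelihood is efficient for the pure gamma process at high frequency, and that moment estimators are not. Vanishing steps for Lévy processes with a Brownian part are studied by Aït-Sahalia and Jacod [5], by Kohatsu-Higa, Nualart and Tran [6], and by Bayraktar and Clément [7]. Duval and Hoffmann [8] and Duval [9] describe the loss of information on a compound Poisson process when a common step grows. We know of no efficiency result for the present model on general designs, and of no characterization of the designs that allow estimation.

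We replace (H₁)–(H₃) by the single condition
$$\sum_{i,j}\Delta t_{ij}=\infty\qquad\text{and}\qquad\sum_{i,j}\frac1{\Delta t_{ij}}=\infty. \tag{H}$$
Our main result, Theorem 10, shows that (H) is necessary for consistent estimation and sufficient for efficient estimation. The gaps may accumulate at zero and at infinity simultaneously, and a single gap may carry most of the observation time.

Section 2 defines the estimator, proves its asymptotic properties and derives confidence intervals. Section 3 treats particular designs, and Section 4 concludes.

## 2. General case

List the increments, item after item, as $X_1,X_2,\dots$, with gaps $\Delta_1,\Delta_2,\dots$. They are independent, and $X_k$ has the law of $D_{\Delta_k}$. Sums and counts over $k$ are restricted to $k\le A_n$.

Put $w_k=\min(\Delta_k,1/\Delta_k)$ and $\lambda(t)=t\log(e/t)$. On $(0,1]$ the function $\lambda$ increases and satisfies $t\le\lambda(t)\le1$. The design enters through
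$$N_n^-=\#\{k:\Delta_k\le1\},\qquad N_n^+=\#\{k:\Delta_k>1\},\qquad M_n=\min(N_n^-,N_n^+),$$
$$T_n=\sum_k\Delta_k,\qquad S_n=\sum_kw_k,\qquad L_n=\sum_{\Delta_k\le1}\lambda(\Delta_k),$$
$$\Lambda_n=S_n+M_n+\min(L_n,T_n),\qquad R_n=\max\big(S_n,\sqrt{M_n}\big).$$

### 2.1. Parameter estimation

We have $\mathbb Ee^{iuD_t}=e^{t\psi(u)}$, where
$$\psi(u)=-\frac{vu^2}2+\int_0^\infty(e^{iuy}-1)\,\nu(dy),\qquad\nu(dy)=\alpha y^{-1}e^{-\xi y}dy .$$
The first three cumulants of $D_1$ are $m_1=\alpha/\xi$, $m_2=\alpha/\xi^2+v$ and $m_3=2\alpha/\xi^3$. Let $p_t$ be the density of $D_t$, and let $\ell_n=\sum_k\log p_{\Delta_k}(X_k)$.

**Pilot estimator.** Let $\bar m_1=\sum_kX_k/T_n$. If $S_n\ge\sqrt{M_n}$, we use a reweighted version of the estimator of [1]:
$$\bar m_j=\frac1{S_n}\sum_kw_k\frac{(X_k-\Delta_k\bar m_1)^j}{\Delta_k}\quad(j=2,3),\qquad\bar\xi=\sqrt{\frac{2\bar m_1}{\bar m_3}},\qquad\bar v=\bar m_2-\frac{\bar m_1}{\bar\xi}.$$
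If $S_n<\sqrt{M_n}$, we estimate $m_2$ from the long gaps, and $v$ by a power variation [10] on the short gaps:
$$\bar m_2=\frac1{N_n^+}\sum_{\Delta_k>1}\frac{(X_k-\Delta_k\bar m_1)^2}{\Delta_k},\qquad\bar v=\frac\pi2\Big(\frac1{N_n^-}\sum_{\Delta_k\le1}\frac{|X_k|}{\sqrt{\Delta_k}}\Big)^2,\qquad\bar\xi=\frac{\bar m_1}{\bar m_2-\bar v}.$$
In both cases set $\bar\theta_n=(\bar\xi,\bar m_1\bar\xi,\bar v)$, or $(1,1,1)$ if this is undefined.

**Final estimator.** Let $n^*$ be the first index such that $\lfloor\log_2R_{n^*}\rfloor=\lfloor\log_2R_n\rfloor$. Write $\bar\theta_{n^*}=(\xi^*,\alpha^*,v^*)$, and put
$$\varepsilon_n=R_n^{-1/5},\qquad\mathcal B_n=\bar\theta_{n^*}+[-\varepsilon_n,\varepsilon_n]^3 .$$
We define $\hat\theta_n=(\hat\xi_n,\hat\alpha_n,\hat v_n)$ as follows, choosing maximizers measurably.

- If $\min(\xi^*,\alpha^*,v^*)>\varepsilon_n$, it maximizes the likelihood over $\mathcal B_n$.
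- If $\min(\xi^*,\alpha^*)>\varepsilon_n\ge|v^*|$, it maximizes the likelihood over $\mathcal B_n\cap\{v=0\}$.
- Otherwise it equals $(1,1,1)$.

No prior bound on $\theta$ is needed.

**Coordinates.** For $v>0$ we work with
$$\eta=(\alpha^2/\xi^2,\ \alpha/\xi^2,\ v)\in(0,\infty)^3,$$
so that
$$m_1=\sqrt{\eta_1},\qquad m_2=\eta_2+\eta_3,\qquad\alpha=\eta_1/\eta_2,\qquad\xi=\sqrt{\eta_1}/\eta_2 .$$
Short gaps are most informative about $v$ and $\alpha$, and long gaps about $m_1$ and $m_2$. In the coordinates $\eta$, the level sets of all four quantities are planes. This is what allows one limit theorem to cover every design.

We write $\hat\eta_n=\eta(\hat\theta_n)$. Let $I_n=I_n(\eta)$ be the Fisher information matrix of the sample, and set
$$V_n=I_n^{-1/2}\nabla\ell_n(\eta),\qquad\eta_{n,u}=\eta+I_n^{-1/2}u,\qquad\sigma_n^2(g)=\nabla g^{\mathsf T}I_n^{-1}\nabla g$$
for $u\in\mathbb R^3$ and smooth functions $g$ of $\eta$.

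### 2.2. Asymptotic properties

Besides Le Cam's lemmas [11, Chapter 6], we use two classical results.

*Morrey's inequality* [12]. If $F$ is $C^1$ on a cube $\mathcal C\subset\mathbb R^3$ of side $a$, then its oscillation on $\mathcal C$ is at most $Ca^{1/4}\|\nabla F\|_{L^4(\mathcal C)}$, with $C$ universal.

*The Hájek–Le Cam bound* [13, Theorem 3.11.5]. Suppose that $V_n\xrightarrow{d}\mathcal N\sim N(0,\mathrm{Id}_3)$ and that, for each $u$,
$$\ell_n(\eta_{n,u})-\ell_n(\eta)=u\cdot V_n-|u|^2/2+o_P(1). \tag{1}$$
Let $W\ge0$ be bounded, continuous and even, with convex sublevel sets. Then every estimator sequence $\eta_n^\dagger$ satisfies
$$\sup_{U\subset\mathbb R^3\text{ finite}}\ \liminf_n\ \max_{u\in U}\ \mathbb E_{\eta_{n,u}}W\big(I_n^{1/2}(\eta_n^\dagger-\eta_{n,u})\big)\ge\mathbb EW(\mathcal N). \tag{2}$$

Throughout, the positive constants $c,C$ and those implicit in $\asymp$ do not depend on the design. We begin with consistency.

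**Lemma 1.** *Condition (H), the condition $R_n\to\infty$ and the condition $\Lambda_n\to\infty$ are equivalent. They follow from (H₁) and (H₂). Moreover $R_n\le\min(\Lambda_n,T_n,A_n)$.*

**Proof.** The last inequality is immediate. Suppose that (H) holds and $M_n$ is bounded. Then all but finitely many gaps lie on the same side of $1$, so $S_n\to\infty$. Hence (H) implies $R_n\to\infty$, which implies $\Lambda_n\to\infty$.

Since $N_n^+\le T_n$ and $L_n\le N_n^-\le\sum_k1/\Delta_k$, we have $\Lambda_n\le3\min(T_n,\sum_k1/\Delta_k)$. So $\Lambda_n\to\infty$ implies (H).

Finally, (H₂) gives $\sum_k1/\Delta_k\to\infty$. By the Cauchy–Schwarz inequality, (H₁) and Kronecker's lemma, $T_n\ge A_n^2/\sum_k\Delta_k^{-1}\to\infty$. ∎

**Lemma 2.** *For each $\theta\in\Theta$ there is $C$ such that $\mathbb P(|\bar\theta_n-\theta|>CR_n^{-1/4})\le CR_n^{-1/12}$.*

**Proof.** We may assume that $R_n$ is large. Put $x=R_n^{1/12}$, $\tilde X_k=X_k-\Delta_km_1$ and $e=\bar m_1-m_1$. The cumulants of $X_k$ are proportional to $\Delta_k$. Hence
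$$\mathbb E\tilde X_k^j=\Delta_km_j\ \ (j=2,3),\qquad\mathbb E\tilde X_k^4\le C(\Delta_k+\Delta_k^2),\qquad\mathbb E\tilde X_k^6\le C(\Delta_k+\Delta_k^3).$$
In particular, $\operatorname{Var}(\tilde X_k^j/\Delta_k)\le C/w_k$ for $j=2,3$. Each bound involving $x$ below holds outside an event of probability $C/x$, by Markov's inequality. To begin with, $|e|\le xT_n^{-1/2}$.

Suppose that $S_n\ge\sqrt{M_n}$. Let $E_j=\sum_kw_k(\tilde X_k^j/\Delta_k-m_j)$. Then
$$S_n(\bar m_2-m_2)=E_2-2e\sum w_k\tilde X_k+e^2\sum w_k\Delta_k,$$
$$S_n(\bar m_3-m_3)=E_3-3e\sum w_k\tilde X_k^2+3e^2\sum w_k\Delta_k\tilde X_k-e^3\sum w_k\Delta_k^2 .$$
We have $w_k\le1$ and $w_k\Delta_k\le1$, so $\sum w_k\Delta_k\le\sum\sqrt{w_k\Delta_k}\le\sqrt{S_nT_n}$. Therefore
$$|E_j|\le x\sqrt{S_n},\qquad\Big|\sum w_k\tilde X_k\Big|+\Big|\sum w_k\Delta_k\tilde X_k\Big|\le x\sqrt{T_n},\qquad\sum w_k\tilde X_k^2\le x\sqrt{S_nT_n}.$$
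It follows that $|\bar m_j-m_j|\le Cx^3R_n^{-1/2}=CR_n^{-1/4}$ for $j=1,2,3$.

Suppose now that $S_n<\sqrt{M_n}$. The first expansion, with weights $1_{\{\Delta_k>1\}}$, gives $|\bar m_2-m_2|\le Cx^2/\sqrt{N_n^+}$. Since $\big||D_t|-|\tau B_t|\big|\le Y_t$,
$$\mathbb E|\sqrt{\bar v}-\tau|\le\frac C{\sqrt{N_n^-}}+\frac C{N_n^-}\sum_{\Delta_k\le1}\sqrt{\Delta_k}\le C\Big(\frac{1+S_n}{N_n^-}\Big)^{1/2}\le CR_n^{-1/2},$$
where we used $S_n\le R_n$ and $N_n^-\ge R_n^2$. So $\bar m_1$, $\bar m_2$ and $\bar v$ have errors at most $CR_n^{-1/4}$.

In both cases $\bar\theta_n$ is a function of three statistics, and this function is smooth near their target values, even when $v=0$. ∎

**Theorem 3.** *Under (H), $\hat\theta_n\to\theta$ almost surely for every $\theta\in\Theta$. Almost surely, for all large $n$, $\hat v_n=0$ if and only if $v=0$.*

**Proof.** The sequence $R_n$ is nondecreasing, and $R_n/2<R_{n^*}\le R_n$. The sum of $R_{n^*}^{-1/12}$ over the distinct values of $n^*$ is finite. By Lemma 2 and the Borel–Cantelli lemma,
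$$|\bar\theta_{n^*}-\theta|=O(R_n^{-1/4})=o(\varepsilon_n)\quad\text{a.s.} \tag{3}$$
So for large $n$ the first clause in the definition of $\hat\theta_n$ applies if $v>0$, and the second applies if $v=0$. In both cases $\hat\theta_n\in\mathcal B_n$, and $\mathcal B_n$ shrinks to $\theta$. ∎

We next study one increment, uniformly in its gap $t\in(0,\infty)$. From here through Theorem 9, $\eta$ lies in a compact box $K\subset(0,\infty)^3$, and constants may depend on $K$. These results also hold for triangular arrays, in which all the gaps may change with $n$.

Since $|e^{t\psi(u)}|\le e^{-tvu^2/2}$, the positive density $p_t$ is smooth in $\eta$ and may be differentiated under the Fourier inversion integral. For $h\in\mathbb R^3$ define
$$q_t(\eta;h)=\begin{cases}h_3^2+\lambda(t)(h_1-\alpha h_2)^2+t|h|^2,&t\le1,\\ th_1^2+(h_2+h_3)^2+|h|^2/t,&t>1.\end{cases}$$
The identity $h_1-\alpha(\eta+zh)h_2=\frac{\eta_2}{\eta_2+zh_2}(h_1-\alpha(\eta)h_2)$ gives
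$$q_t(\eta+zh;h)\asymp q_t(\eta;h)\qquad(\eta,\eta+h\in K,\ 0\le z\le1). \tag{4}$$

The next lemma uses the classical device of writing a score as a conditional expectation; see [6] for its use with jump processes.

**Lemma 4.** *Let $b\in\mathbb R$, and let $r$ be a real polynomial of degree at most two. Let $\mu$ be the sum of $|b|$ and the absolute values of the coefficients of $r$. Put*
$$\chi(u)=-\frac{bu^2}2+\int(e^{iuy}-1)r\,d\nu,\qquad c_1=\int yr\,d\nu,\qquad c_2=b+\int y^2r\,d\nu .$$
*Let $g$ have Fourier transform $t\chi e^{t\psi}$, and let $s=g(D_t)/p_t(D_t)$. Then $\mathbb Es=0$ and, for $j=2,4$,*
$$\mathbb E|s|^j\le\begin{cases}C\big(|b|^j+\lambda(t)|r(0)|^j+t\mu^j\big),&t\le1,\\ C\big(\sqrt t\,|c_1|+|c_2|+\mu/\sqrt t\big)^j,&t>1.\end{cases}$$

**Proof.** Write $D_t=Y_t+\sqrt{vt}\,Z$ with $Z$ standard normal, and put $a_y=y/\sqrt{vt}$. Define
$$U_1=\frac b{2v}(Z^2-1),\qquad U_2=t\int_0^{\sqrt t}\big(e^{a_yZ-a_y^2/2}-1\big)r\,d\nu,\qquad U_3=\sum_yr(y)-t\int_{\sqrt t}^\infty r\,d\nu .$$
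The sum runs over the jump sizes $y>\sqrt t$ of $Y$ on $[0,t]$. Let $U=U_1+U_2+U_3$.

Gaussian integration by parts for $U_1$, a Gaussian shift for $U_2$ and Mecke's formula for $U_3$ give $\mathbb E[Ue^{iuD_t}]=t\chi(u)e^{t\psi(u)}$. Hence $s=\mathbb E[U\mid D_t]$ and $\mathbb Es=0$. By Jensen's inequality it suffices to bound $U$. We have
$$\mathbb EU_3^2=t\int_{\sqrt t}^\infty r^2d\nu,\qquad\mathbb EU_3^4=t\int_{\sqrt t}^\infty r^4d\nu+3(\mathbb EU_3^2)^2 .$$
For $0\le a\le v^{-1/2}$, Taylor's formula in $L^4$ gives
$$\big\|e^{aZ-a^2/2}-1-aZ-\tfrac12a^2(Z^2-1)\big\|_4\le Ca^3. \tag{5}$$

Let $t\le1$. By (5), $\|U_2\|_4\le Ct\int_0^{\sqrt t}a_y|r|\,d\nu\le Ct\mu$. Also
$$t\int_{\sqrt t}^\infty|r|^jd\nu\le C\big(\lambda(t)|r(0)|^j+t\mu^j\big).$$
Since $t\le\lambda(t)\le1$, the first bound follows.

Let $t>1$. Then $\|U_3\|_4$ and $\int_{\sqrt t}^\infty(y+y^2)|r|\,d\nu$ are at most $C\mu e^{-c\sqrt t}$. So (5) yields
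$$\Big\|U-c_1\sqrt{t/v}\,Z-\frac{c_2}{2v}(Z^2-1)\Big\|_4\le\frac{C\mu}{\sqrt t},$$
which gives the second bound. ∎

**Lemma 5.** *Let $p=p_t(\cdot\,;\eta)$, $s=h\cdot\nabla_\eta\log p$ and $q=q_t(\eta;h)$. Under $p$,*
$$\mathbb Es=0,\qquad\mathbb Es^2\le Cq,\qquad\mathbb Es^4\le Cq(q+|h|^2). \tag{6}$$
*If $\eta+h\in K$ and $p'=p_t(\cdot\,;\eta+h)$, then*
$$\int(\sqrt{p'}-\sqrt p)^2\le Cq,\qquad\int\big(\sqrt{p'}-\sqrt p-\tfrac12s\sqrt p\big)^2\le Cq(q+|h|^2). \tag{7}$$

**Proof.** Dots denote derivatives in the direction $h$. We have $\dot\alpha=(h_1-\alpha h_2)/\eta_2$ and $\ddot\alpha=-2h_2\dot\alpha/\eta_2$. Both $\dot\psi$ and $\ddot\psi$ have the form considered in Lemma 4, with these data:

| $\chi$ | $b$ | $r(0)$ | $c_1$ | $c_2$ | $\mu$ |
|---|---|---|---|---|---|
| $\dot\psi$ | $h_3$ | $\dot\alpha/\alpha$ | $h_1/(2\sqrt{\eta_1})$ | $h_2+h_3$ | $O(\lvert h\rvert)$ |
| $\ddot\psi$ | $0$ | $\ddot\alpha/\alpha$ | $-h_1^2/(4\eta_1^{3/2})$ | $0$ | $O(\lvert h\rvert^2)$ |

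The first row gives (6).

The Fourier transform of $\ddot p_t$ is $(t\ddot\psi+t^2\dot\psi^2)e^{t\psi}$. Hence $\ddot p_t=g+4\,\dot p_{t/2}*\dot p_{t/2}$, where $\int g^2/p\le C|h|^2q$ by the second row.

The ratio $(\dot p_{t/2}*\dot p_{t/2})/p_t$ is the conditional expectation, given $D_t$, of the product of the scores of the two independent half-increments. Its second moment is therefore at most $Cq_{t/2}(\eta;h)^2\le Cq^2$.

The second derivative of $\sqrt p$ equals $\sqrt p\,(\ddot p/(2p)-s^2/4)$. Its squared $L^2$ norm is thus at most $Cq(q+|h|^2)$. By (4), this bound and (6) hold along the whole segment from $\eta$ to $\eta+h$. Taylor's formula with integral remainder gives (7). ∎

The following lower bound is global on $K$.

**Lemma 6.** *With the same notation, $\int\sqrt{pp'}\le e^{-cq}$ for all $t>0$ and all $\eta,\eta+h\in K$.*

**Proof.** Let $\rho=-\log\int\sqrt{pp'}$ and $d^2=\int(\sqrt{p'}-\sqrt p)^2$, so that $d^2\le2\rho$. Write $\delta f=f(\eta+h)-f(\eta)$. The changes of coordinates involved are bi-Lipschitz on $K$, so
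$$|h|\asymp|\delta v|+|\delta\alpha|+|\delta m_1|\asymp|\delta m_1|+|\delta m_2|+|\delta m_3| .$$
Moreover $\delta v=h_3$, $\delta m_2=h_2+h_3$, $|\delta m_1|\asymp|h_1|$ and $|\delta\alpha|\asymp|h_1-\alpha h_2|$. The characteristic functions of $p$ and $p'$ differ by at most $\int|p-p'|\le2d$.

**Step 1: the mean.** For $|\zeta|\le c$ we have $\log\mathbb Ee^{\zeta D_1}\le\zeta m_1+C\zeta^2$. By the Cauchy–Schwarz inequality,
$$e^{-2\rho}\le\int e^{\zeta x}p\int e^{-\zeta x}p'\le\exp\{t(-\zeta\,\delta m_1+2C\zeta^2)\}.$$
Taking for $\zeta$ a small fixed multiple of $\delta m_1$ gives
$$\rho\ge ct(\delta m_1)^2. \tag{8}$$

**Step 2: small $t$.** Write $\lambda=\lambda(t)$. The quantity
$$-\log\big|e^{t\psi(1/\sqrt t)}\big|=\frac v2+\frac{\alpha t}2\log\Big(1+\frac1{t\xi^2}\Big)$$
is bounded, and its second term has gradient $O(\lambda)$. Hence
$$|\delta v|\le Cd+C\lambda|h|. \tag{9}$$

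Now consider $G(\theta)=\mathbb P(D_t>t^{1/4})$ on a compact box of $(0,\infty)^3$ containing $\theta(K)$. We have $\mathbb P(|\tau B_t|>t^{1/4}/2)\le Ct$ and
$$\mathbb P(Y_t>t^{1/4}/2)\le C\,\mathbb E\big(1-e^{-Y_t/t^{1/4}}\big)\le C\alpha t\log(1+t^{-1/4}/\xi).$$
So $\mathbb P(|D_t|>t^{1/4})\le C\lambda$. The Cauchy–Schwarz inequality then gives $|\delta G|\le Cd\sqrt\lambda$.

Differentiating the gamma and normal densities gives
$$|\partial_\xi G|\le\mathbb E|\alpha t/\xi-Y_t|\le Ct,\qquad|\partial_vG|\le C\sqrt G\le C\sqrt\lambda .$$
Comparing Fourier transforms shows that $\partial_\alpha p_t(x)=t\int_0^\infty(p_t(x-y)-p_t(x))e^{-\xi y}\,dy/y$. Thus, for small $t$,
$$\partial_\alpha G=t\int_0^\infty\mathbb P(t^{1/4}-y<D_t\le t^{1/4})\,e^{-\xi y}\frac{dy}y\ge\frac t2\int_{2t^{1/4}}^1e^{-\xi y}\frac{dy}y\ge c\lambda .$$
Changing one coordinate of $\theta$ at a time, we obtain
$$\sqrt\lambda\,|\delta\alpha|\le C\big(d+|\delta v|+t|h|/\sqrt\lambda\big).$$
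Together with (8) and (9), this yields
$$\sqrt q\le C\big(|\delta v|+\sqrt\lambda\,|\delta\alpha|+\sqrt t\,|\delta m_1|\big)\le C\sqrt\rho+C\big(\lambda+t/\sqrt\lambda\big)|h| .$$
As $t\to0$ we have $\lambda+t/\sqrt\lambda=o(\sqrt t)$, while $\sqrt t\,|h|\le\sqrt q$. The last term is therefore absorbed when $t\le t_0$, for some $t_0>0$ depending only on $K$.

**Step 3: $t>t_0$.** In this range $\sqrt q\asymp\sqrt t\,|\delta m_1|+|\delta m_2|+|h|/\sqrt t$. If $\sqrt t\,|\delta m_1|>1$, then $q\le Ct(\delta m_1)^2$ and (8) suffices.

Otherwise put $u=\epsilon/\sqrt t$, with $\epsilon$ a small constant. Since $\int y^4\,|\delta\nu|(dy)\le C|h|$,
$$\delta\psi(u)=iu\,\delta m_1-\tfrac12u^2\delta m_2-\tfrac i6u^3\delta m_3+O(u^4|h|).$$
Each of the first three terms is a fixed linear combination of the real and imaginary parts of their sum at $u$ and at $2u$. Hence, for $\epsilon$ small,
$$|\delta\psi(u)|+|\delta\psi(2u)|\ge c\big(u|\delta m_1|+u^2|\delta m_2|+u^3|h|\big).$$
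For $j=1,2$ we also have $t|\delta\psi(ju)|\le C\epsilon\le1/2$ and $|e^{t\psi(ju)}|\ge e^{-2m_2\epsilon^2}$. Since $|e^z-1|\ge|z|/2$ for $|z|\le1/2$, comparison of the characteristic functions gives $d\ge ct|\delta\psi(ju)|$. Therefore $d\ge c\sqrt q$. ∎

We can now describe the information in an arbitrary design. Set
$$Q_n(\eta;h)=N_n^-h_3^2+L_n(h_1-\alpha h_2)^2+T_nh_1^2+N_n^+(h_2+h_3)^2+S_n|h|^2 .$$
This lies between $\sum_kq_{\Delta_k}(\eta;h)$ and twice that sum.

**Theorem 7.** *(a) For every design, $h^{\mathsf T}I_nh\asymp Q_n(\eta;h)$, and the smallest eigenvalue of $I_n$ is of order $\Lambda_n$. Moreover*
$$\sigma_n^2(\xi)\asymp\frac1{\Lambda_n},\qquad\sigma_n^2(\alpha)\asymp\frac1{\Lambda_n+L_n},\qquad\sigma_n^2(v)\asymp\frac1{N_n^-+S_n}. \tag{10}$$
*(b) If $\liminf\Lambda_n<\infty$, no estimator of $\xi$ is consistent in probability on a nonempty open subset of $\Theta$.*

**Proof.** (a) Apply (7) and Lemma 6 to $zh$, on a larger box, and let $z\to0$. This gives $\mathbb Es^2\ge cq$. With (6), summing over $k$ proves the first claim.

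Recall that $L_n\le N_n^-$ and $N_n^+\le T_n$. The independent linear forms $h_3$, $h_1$, $h_2+h_3$ all have weight at least $M_n$ in $Q_n$. The independent forms $h_3$, $h_1$, $h_1-\alpha h_2$ all have weight at least $\min(L_n,T_n)$. Hence $Q_n(\eta;h)\ge c\Lambda_n|h|^2$.

For the reverse bound take $h^{(1)}=(\alpha,1,0)$, $h^{(2)}=(0,1,-1)$ and $h^{(3)}=(0,1,0)$. Then
$$Q_n(\eta;h^{(1)})\le CT_n,\quad Q_n(\eta;h^{(2)})\le C(N_n^-+S_n),\quad Q_n(\eta;h^{(3)})\le C(L_n+N_n^++S_n).$$
The first bound is $O(\Lambda_n)$ if $T_n\le L_n$. The second is $O(\Lambda_n)$ if $N_n^-\le N_n^+$. The third is $O(\Lambda_n)$ in the remaining case. This proves the eigenvalue claim.

Next, $\sigma_n^2(g)=\max_{h\ne0}(h\cdot\nabla g)^2/h^{\mathsf T}I_nh$. The upper bounds in (10) follow from the definition of $Q_n$ and from $Q_n\ge c\Lambda_n|h|^2$. For the lower bounds we choose $h$ as follows.

- For $\xi$, use the vector just selected. All three vectors satisfy $|h\cdot\nabla\xi|\ge c$.
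- For $\alpha$, use $h^{(2)}$ if $N_n^-\le N_n^+$, and $h^{(3)}$ otherwise.
- For $v$, use $h^{(2)}$.

(b) Take a point $\eta$ of the open set with $v>0$. Along a subsequence, one fixed vector $h$ among the three has $Q_n(\eta;h)$ bounded. Squared Hellinger distance is subadditive over products. So by (7), for a small fixed $z>0$, the laws of the sample under $\eta$ and $\eta+zh$ stay at squared distance at most $1$ along this subsequence.

These two points have different values of $\xi$. An estimator consistent at both would force the squared distance to tend to $2$. ∎

We turn to local asymptotic normality. The scores of single increments need not be negligible. However, those that are not come from long gaps, and are themselves nearly Gaussian.

**Lemma 8.** *Suppose that $\Lambda_n\to\infty$, $\eta_n\in K$ and $Q_n(\eta_n;h_n)=O(1)$. Put $\Sigma_n=h_n\cdot\nabla\ell_n(\eta_n)$ and $j_n=h_n^{\mathsf T}I_n(\eta_n)h_n$. Then, under $\eta_n$,*
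$$\ell_n(\eta_n+h_n)-\ell_n(\eta_n)=\Sigma_n-j_n/2+o_P(1),$$
*and the bounded Lipschitz distance between the law of $\Sigma_n$ and $N(0,j_n)$ tends to zero.*

**Proof.** By Theorem 7, $h_n\to0$. Let $q_k$, $s_k$ and $l_k$ be the value of $q$, the score and the log-likelihood ratio for the $k$-th increment. By independence, it suffices to prove both conclusions separately on each of two complementary sets of indices.

**Large contributions.** Fix $\epsilon>0$. The set $\{k:q_k>\epsilon\}$ has bounded cardinality. Take any sequence $k=k_n$ in this set and put $t=\Delta_k$. Since $q_k\le C\max(1,t)|h_n|^2$, we have $t\to\infty$.

With cumulants evaluated at $\eta_n$, set
$$X^\circ=\frac{X_k-tm_1}{\sqrt{tm_2}},\qquad\beta_n=(h_n\cdot\nabla m_1)\sqrt{t/m_2}.$$
Since $\beta_n^2\le Cq_k$, we may pass to a subsequence on which $\beta_n\to\beta$.

The characteristic function of $X^\circ$ tends to $e^{-u^2/2}$ under $\eta_n$, and to $e^{i\beta u-u^2/2}$ under $\eta_n+h_n$. Both characteristic functions are bounded by $e^{-cu^2}$. Also
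$$\mathbb E[s_ke^{iuX^\circ}]=t\dot\psi\big(u/\sqrt{tm_2}\big)\,\mathbb Ee^{iuX^\circ}=\big(i\beta_nu+O(|h_n|u^2)\big)\,\mathbb Ee^{iuX^\circ}.$$
Let $\phi$ be the standard normal density. By dominated convergence, the inverse transforms of these three functions converge uniformly to $\phi(x)$, $\phi(x-\beta)$ and $\beta x\phi(x)$. Hence
$$l_k=\beta X^\circ-\beta^2/2+o_P(1),\qquad s_k=\beta X^\circ+o_P(1).$$
By (6) the fourth moments of $s_k$ are bounded, so $\mathbb Es_k^2\to\beta^2$.

The sequence $k_n$ was arbitrary, and the argument applies to every subsequence. So both conclusions hold on $\{k:q_k>\epsilon\}$ for every fixed $\epsilon$. By a diagonal argument, they also hold with $\epsilon=\epsilon_n\to0$ sufficiently slowly.

**Small contributions.** Sums now run over $\{k:q_k\le\epsilon_n\}$. Put $y_k=e^{l_k/2}-1$ and $j_n'=\sum\mathbb Es_k^2$. By Lemma 5,
$$\sum\mathbb Es_k^4+\sum\mathbb E(y_k-s_k/2)^2=O(\epsilon_n+|h_n|^2)\to0 .$$
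Lyapunov's theorem gives the normal approximation of $\sum s_k$. The same bound gives
$$\max|y_k|=o_P(1),\qquad\sum y_k^2=j_n'/4+o_P(1),\qquad\sum\mathbb Ey_k^2=j_n'/4+o(1).$$
Since $2\mathbb Ey_k=-\mathbb Ey_k^2$ and $\operatorname{Var}\sum(2y_k-s_k)\to0$, we have $2\sum y_k=\sum s_k-j_n'/4+o_P(1)$. Expanding $l_k=2\log(1+y_k)$ to second order gives $\sum l_k=\sum s_k-j_n'/2+o_P(1)$. ∎

The next proof follows the likelihood ratio method of Ibragimov and Has'minskii [14].

**Theorem 9.** *Let $\check\eta_n$ be any measurable maximizer of $\ell_n$ over $K$. For every $\eta\in K$ and every design with $\Lambda_n\ge C$,*
$$\mathbb P\big(|I_n^{1/2}(\check\eta_n-\eta)|\ge x\big)\le Ce^{-cx^2}\qquad(x>0). \tag{11}$$
*If $\Lambda_n\to\infty$ and $\eta$ is interior to $K$, then (1) holds uniformly for $u$ in compact sets, and*
$$I_n^{1/2}(\check\eta_n-\eta)=V_n+o_P(1)\xrightarrow{d}N(0,\mathrm{Id}_3).$$

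**Proof.** Put $F_n(u)=\exp\{(\ell_n(\eta_{n,u})-\ell_n(\eta))/4\}$. Consider the unit lattice cubes that meet $I_n^{1/2}(K-\eta)$. If $\Lambda_n\ge C$, their images under $u\mapsto\eta_{n,u}$ lie in a fixed larger box, on which we apply the previous results.

By Lemma 6 and Theorem 7, $\mathbb EF_n(u)\le(\mathbb EF_n(u)^2)^{1/2}\le e^{-c|u|^2}$.

Let $h=I_n^{-1/2}e$ with $|e|=1$. Since $L_n(\alpha(\eta_{n,u})-\alpha)^2\le CQ_n(\eta;I_n^{-1/2}u)\le C|u|^2$, we have
$$Q_n(\eta_{n,u};h)\le2Q_n(\eta;h)+2L_n\big(\alpha(\eta_{n,u})-\alpha\big)^2h_2^2\le C(1+|u|^2). \tag{12}$$
A change of measure, independence and (6) now give
$$\mathbb E|e\cdot\nabla F_n(u)|^4=4^{-4}\,\mathbb E_{\eta_{n,u}}|h\cdot\nabla\ell_n(\eta_{n,u})|^4\le C(1+|u|)^4. \tag{13}$$

Let $\mathcal C$ be one of the cubes, at distance $r$ from the origin. Morrey's inequality on subcubes of side $a\le1$ gives
$$\sup_{\mathcal C}F_n\le a^{-3}\int_{\mathcal C}F_n+Ca^{1/4}\|\nabla F_n\|_{L^4(\mathcal C)} .$$
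The expectation of the right side is at most $a^{-3}e^{-cr^2}+Ca^{1/4}(1+r)$. With $a=e^{-cr^2/4}$, this is at most $Ce^{-c'r^2}$.

At $\check u_n=I_n^{1/2}(\check\eta_n-\eta)$ we have $F_n\ge1$. Markov's inequality, summed over the cubes that meet $\{|u|\ge x\}$, proves (11).

Now let $\Lambda_n\to\infty$. Lemma 8 and the Cramér–Wold device give (1) for each $u$, and $V_n\xrightarrow{d}N(0,\mathrm{Id}_3)$. By (13) and Morrey's inequality, the $1/4$-Hölder seminorm of $F_n$ on any fixed cube is bounded in probability. Hence
$$F_n(u)-\exp\{(u\cdot V_n-|u|^2/2)/4\}\to0$$
in probability, uniformly on compact sets. Taking logarithms gives the uniform version of (1).

Both $\check u_n$ and $V_n$ are tight, and $\eta_{n,V_n}\in K$ with probability tending to one. On that event,
$$0\le\ell_n(\check\eta_n)-\ell_n(\eta_{n,V_n})=-\tfrac12|\check u_n-V_n|^2+o_P(1).$$
Thus $\check u_n=V_n+o_P(1)$. ∎

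We now state the main result.

**Theorem 10.** *An estimator of $\theta$ that is consistent on $\Theta$ exists if and only if (H) holds. Under (H), $\hat\theta_n$ is strongly consistent on $\Theta$ and has the following limit laws.*

*(a) If $\tau>0$, then*
$$I_n^{1/2}(\hat\eta_n-\eta)=V_n+o_P(1)\xrightarrow{d}N(0,\mathrm{Id}_3).$$
*Every estimator satisfies the bound (2), and $\hat\eta_n$ attains it.*

*(b) If $\tau=0$, then almost surely $\hat v_n=0$ for large $n$, and*
$$\Big(\sqrt{J_n}\,(\hat\alpha_n-\alpha),\ \frac{\sqrt{\alpha T_n}}{m_1}\Big(\frac{\hat\alpha_n}{\hat\xi_n}-m_1\Big)\Big)\xrightarrow{d}N(0,\mathrm{Id}_2),$$
*where $J_n=\sum_k\big(\Delta_k^2(\log\Gamma)''(\alpha\Delta_k)-\Delta_k/\alpha\big)\asymp A_n$. The matrix $\operatorname{diag}(J_n,\alpha T_n/m_1^2)$ is the Fisher information for $(\alpha,m_1)$ when $\tau=0$ is known.*

**Proof.** The equivalence and the strong consistency follow from Lemma 1, Theorem 3 and Theorem 7(b).

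(a) Choose $K$ with $\eta$ in its interior. By Theorems 7 and 9, $\check\eta_n-\eta=O_P(\Lambda_n^{-1/2})=o_P(\varepsilon_n)$. By (3), with probability tending to one, $\check\eta_n\in\eta(\mathcal B_n)\subset K$. On this event $\hat\eta_n$ also maximizes $\ell_n$ over $K$, so Theorem 9 gives the expansion.

The bound (2) follows from (1). By contiguity and Le Cam's third lemma, under $\eta_{n,u}$,
$$I_n^{1/2}(\hat\eta_n-\eta_{n,u})=V_n-u+o_P(1)\xrightarrow{d}N(0,\mathrm{Id}_3).$$
So $\hat\eta_n$ gives equality in (2).

(b) Let $\omega(x)=x-1-\log x$ and $\Omega_k=\Delta_k\,\omega(X_k/(m_1\Delta_k))$. In the coordinates $(\alpha,m_1)$, the gamma log-density of $X_k$ is
$$-\alpha\Omega_k+\alpha\Delta_k\log(\alpha\Delta_k)-\alpha\Delta_k-\log\Gamma(\alpha\Delta_k)-\log X_k .$$
Differentiating twice gives the stated Fisher information. Binet's formula reads
$$\gamma(x):=\log x-(\log\Gamma)'(x)=\int_0^\infty e^{-xz}\Big(\frac1{1-e^{-z}}-\frac1z\Big)dz,$$
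and the factor in parentheses lies in $[1/2,1]$.

For fixed $m_1$ the model is an exponential family in $\alpha$. So the $j$-th cumulant of $\Omega_k$ is
$$(-\partial_\alpha)^{j-1}\big[\Delta_k\gamma(\alpha\Delta_k)\big]\in\Big[\frac{(j-1)!}{2\alpha^j},\ \frac{(j-1)!}{\alpha^j}\Big], \tag{14}$$
whatever the gap. Put $\Phi_n(a)=\sum_k\Delta_k\gamma(a\Delta_k)$. This function decreases from $\infty$ to $0$, and $-\Phi_n'(\alpha)=J_n\asymp A_n$.

For $A_n\ge2$, the maximum likelihood estimator in the gamma model is $(\check\alpha_n,\bar m_1)$, where
$$\Phi_n(\check\alpha_n)=\sum_k\Delta_k\,\omega\Big(\frac{X_k}{\bar m_1\Delta_k}\Big)=\sum_k\Omega_k-T_n\,\omega(\bar m_1/m_1).$$
The subtracted term is nonnegative, with mean $T_n\gamma(\alpha T_n)\le1/\alpha$. By (14) and Lyapunov's theorem, $(\Phi_n(\check\alpha_n)-\Phi_n(\alpha))/\sqrt{J_n}\xrightarrow{d}N(0,1)$.

Near $\alpha$, (14) also gives $|\Phi_n'|\asymp A_n$ and $|\Phi_n''|\le CA_n$. Inverting $\Phi_n$ yields $\sqrt{J_n}(\check\alpha_n-\alpha)\xrightarrow{d}N(0,1)$.

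The sum $\sum_kX_k$ is gamma distributed with shape $\alpha T_n\to\infty$. Hence $\sqrt{\alpha T_n}(\bar m_1/m_1-1)\xrightarrow{d}N(0,1)$. This sum is independent of the vector of proportions $X_k/\sum_lX_l$, and therefore of $\check\alpha_n$. So the two limits hold jointly and are independent.

Both estimation errors are $O_P(R_n^{-1/2})$ by Lemma 1. By (3), the gamma maximum likelihood estimator lies in $\mathcal B_n\cap\{v=0\}$ with probability tending to one, and it then equals $\hat\theta_n$. ∎

### 2.3. Statistical inference

By Theorem 3, the rule that selects the pure gamma model when $\hat v_n=0$ is almost surely correct for all large $n$.

When $\tau>0$, Theorems 9 and 10 give
$$2(\ell_n(\hat\eta_n)-\ell_n(\eta))=|V_n|^2+o_P(1)\xrightarrow{d}\chi_3^2,$$
which provides a joint confidence region. Intervals for the original parameters follow from the next result. We write $\hat\sigma_n(g)$ for $\sigma_n(g)$ evaluated at $\hat\eta_n$.

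**Corollary 11.** *Assume (H) and $\tau>0$. For $g\in\{\xi,\alpha,v\}$, both $(\hat g_n-g)/\sigma_n(g)$ and $(\hat g_n-g)/\hat\sigma_n(g)$ converge in law to $N(0,1)$. The rates are given by (10).*

**Proof.** Let $h=\hat\eta_n-\eta$. By Theorem 10, $h\cdot\nabla g/\sigma_n(g)\xrightarrow{d}N(0,1)$. We have
$$\hat v_n-v=h_3,\qquad\hat\alpha_n-\alpha=\frac{\eta_2}{\eta_2+h_2}\,h\cdot\nabla\alpha,\qquad\hat\xi_n-\xi=h\cdot\nabla\xi+O_P(\Lambda_n^{-1}).$$
Since $\sigma_n(\xi)\asymp\Lambda_n^{-1/2}$, the first convergence follows.

Let $u_n$ be bounded and let $|e|=1$. By the uniform version of (1) and Le Cam's third lemma, $\ell_n(\eta_{n,u_n+e})-\ell_n(\eta_{n,u_n})$ converges to $N(-1/2,1)$ under $\eta_{n,u_n}$. By (12), Lemma 8 also applies at $\eta_{n,u_n}$. Comparing the two normal limits gives
$$e^{\mathsf T}I_n^{-1/2}I_n(\eta_{n,u_n})I_n^{-1/2}e\to1 .$$
As $e$ and $(u_n)$ are arbitrary, $I_n^{-1/2}I_n(\hat\eta_n)I_n^{-1/2}\to\mathrm{Id}_3$ in probability.

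It remains to replace $\nabla g(\eta)$ by $\nabla g(\hat\eta_n)$. The vector $\nabla v$ is constant. The vectors $\nabla\xi$ and $\eta_2\nabla\alpha=(1,-\alpha,0)$ change by $O_P(\sigma_n(\xi))$ and $O_P(\sigma_n(\alpha))$ respectively. Since $\|I_n^{-1/2}\|\to0$ and $\hat\eta_n\to\eta$, we obtain $\hat\sigma_n(g)/\sigma_n(g)\to1$ in probability. ∎

## 3. Particular cases

The table gives the orders of the optimal standard deviations (10) for $\tau>0$. Cases 1 to 5 are those of [1], with $T>0$ fixed. All eight designs satisfy (H), so $\hat\theta_n$ is efficient in each of them.

| Case | Inspections of item $i$ | $\xi$ | $\alpha$ | $\tau^2$ |
|---|---|---|---|---|
| 1, 2 | the same $N$ instants for all items | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| 3 | $i$ equal gaps on $[0,T]$ | $n^{-1/2}$ | $(n\log n)^{-1/2}$ | $n^{-1}$ |
| 4 | $i$ equal gaps on $[0,iT]$ | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
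| 5 | $2^{i-1}$ equal gaps on $[0,T]$ | $n^{-1/2}$ | $n^{-1}$ | $2^{-n/2}$ |
| 6 | one gap of length $i$ | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |
| 7 | one gap of length $1/i$ | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ | $n^{-1/2}$ |
| 8 | two gaps, of lengths $2^{-i}$ and $2^i$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

In [1], asymptotic normality was left open in Case 3, and even consistency was left open in Case 5. In Case 5 the estimator of [1] is in fact inconsistent. Its estimate of $\alpha/\xi$ is
$$\frac1{A_n}\sum_k\frac{X_k}{\Delta_k}=\frac1{T(2^n-1)}\sum_{i=1}^n2^{i-1}D_T^{(i)},$$
where $D^{(i)}$ is the process of item $i$. This converges in law to the nondegenerate variable $T^{-1}\sum_{i\ge1}2^{-i}D_T^{(i)}$.

Cases 6 and 7 are extreme among power laws. With one gap of length $i^a$ for item $i$, consistent estimation is possible exactly when $|a|\le1$.

In Case 8, neither the short gaps alone nor the long gaps alone allow consistent estimation of $\theta$. Together they give the rate $n^{-1/2}$, because the short gaps determine $v$ and the long gaps determine $m_1$ and $m_2$.

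For triangular arrays, Theorems 7 and 9 show that on a compact parameter box the necessary and sufficient condition is $\Lambda_n\to\infty$. For $n$ gaps of a common length $\delta_n$, it reads $n\min(\delta_n,1/\delta_n)\to\infty$.

## 4. Concluding remarks

In the perturbed gamma model, every design that permits consistent estimation also permits efficient estimation, and (H) identifies these designs.

The result at $\tau=0$ is pointwise. It relies on a thresholding step of Hodges type [11, Chapter 8], and we make no claim of uniformity as $\tau\to0$. Optimal inference for a Brownian part that vanishes with $n$ is not treated here.

## References

[1] L. Bordes, C. Paroissin, A. Salami, Parametric inference in a perturbed gamma degradation process, *Comm. Statist. Theory Methods* 45 (2016) 2730–2747. Assumptions and cases are numbered as in the arXiv version of 2010.

[2] M. Bonamente, D. Zimmerman, Properties and maximum likelihood estimation of the gamma-normal and related probability distributions, arXiv:2402.11088.

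[3] H. Masuda, Notes on estimating inverse-Gaussian and gamma subordinators under high-frequency sampling, *Ann. Inst. Statist. Math.* 61 (2009) 181–195.

[4] H. Masuda, Parametric estimation of Lévy processes, in *Lévy Matters IV*, Springer, 2015; arXiv:1409.0292.

[5] Y. Aït-Sahalia, J. Jacod, Fisher's information for discretely sampled Lévy processes, *Econometrica* 76 (2008) 727–761.

[6] A. Kohatsu-Higa, E. Nualart, N. K. Tran, LAN property for a linear model with jumps, arXiv:1402.4956.

[7] E. Bayraktar, E. Clément, Efficient estimation of jump parameters for stochastic differential equations driven by Lévy processes, arXiv:2509.04920.

[8] C. Duval, M. Hoffmann, Statistical inference across time scales, *Electron. J. Stat.* 5 (2011) 2004–2030.

[9] C. Duval, When is it no longer possible to estimate a compound Poisson process?, *Electron. J. Stat.* 8 (2014) 274–301.

[10] O. E. Barndorff-Nielsen, N. Shephard, Power and bipower variation with stochastic volatility and jumps, *J. Financ. Econom.* 2 (2004) 1–37.

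[11] A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press, 1998.

[12] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011, Theorem 9.12 and its proof.

[13] A. W. van der Vaart, J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[14] I. A. Ibragimov, R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.
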